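# Tremolo: Consistent Signatures for Asynchronously Sampled Semimartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature models need a path, but an irregular multivariate time series supplies each channel on its own clock. Forward filling and linear interpolation can create cross-channel area that survives infinitely dense sampling. We introduce the *Tremolo path*, the parameter-free polygon that alternates between the vector of last observations and the vector of next observations, and prove a Wong–Zakai theorem for it.

Let any semimartingale, with or without jumps, be observed channel by channel at stopping times that include both endpoints. As the largest gap vanishes, each signature level of the Tremolo path converges in probability to its Stratonovich–Marcus value. So do the terminal values of differential equations with bounded smooth vector fields.

Under bounds on drift, volatility and jumps, the mean squared error at each fixed level is at most linear in a variance-weighted average of the gap sizes. The constant does not depend on the number of channels. For continuous signals, the bound on cross-channel coefficients of level two is optimal on every deterministic design.

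On shifted grids of spacing $h$, Tremolo has root mean squared error $O(h^{1/2})$. Any one shift-equivariant rule of polynomial energy, applied to each channel separately, has worst-case error at least $h^{3/7}$ up to a logarithm.

## 1 Introduction

Clinical, financial and sensor records rarely measure all their channels at once, and the decision to measure often depends on the signal. Path signatures are attractive for such irregular multivariate time series (IMTS) because they describe which channel moves before which. Yang et al. [22] base their forecasting model RUBATO on this property. They argue that interpolation or alignment damages the cross-channel structure that the signature should capture.

Their analysis controls the random-feature approximation of the signature kernel once a path has been chosen. We study the choice itself: *which path through asynchronous observations has the signature of the underlying signal?* For synchronous observations of a semimartingale, the Wong–Zakai theorem says that linear interpolation does. Asynchrony raises two difficulties.

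**Challenge 1: Separating the order of events from the order of measurements.** If two channels move together and one is measured first, forward filling reports that it leads. Linear interpolation weakens this false lead but need not remove it. For diffusive signals the errors add up to a constant, however small the gaps are.

**Challenge 2: Handling all levels, jumps and informative sampling at once.** An area correction can repair level two. However, a common jump seen at different times in different channels also corrupts the higher levels. Moreover, interpolating across a gap looks into the future by an amount that depends on the signal, which obstructs martingale arguments.

One construction meets both challenges. Fill the data table forward, fill it backward, interleave the rows of the two tables, and join them by straight segments.

**Contributions.**

- We prove a Wong–Zakai theorem for every semimartingale and all asynchronous stopping-time schemes that contain the endpoints and have vanishing mesh (Theorem 2). The sampling rates of different channels need not be comparable.
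- Under bounds on drift, volatility and jumps, we give a non-asymptotic error bound with no dependence on the channel count. For continuous signals and deterministic designs, we match it from below at level two (Theorem 4).
- We show that a shared, shift-equivariant, channel-wise reconstruction of polynomial energy cannot attain this rate, even if it is nonlinear. Its best exponent is exactly $3/7$ (Theorem 6). This gives a precise form to the objection to interpolation in [22].

## 2 Related Work

**Paths for irregular data.** Neural controlled differential equations use spline, linear or rectilinear interpolation [13, 17]. Walker et al. [20] build faithful embeddings directly from observation increments. RUBATO [22] stacks values, masks and time, and applies the random signature features of Tóth et al. [19]. These constructions encode the observed stream. Our target is the signature of the latent signal.

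**Wong–Zakai theorems.** The theorem of Wong and Zakai [21] extends to continuous semimartingales [7, 9], and to jumps with the Marcus equation as the limit [5, 14]. These approximations treat all coordinates on a common clock. McShane [15] showed that mistiming the coordinates changes the limit. Flint, Hambly and Lyons [8] identified the extra area of the lead–lag path of Hoff. An asynchronous lead–lag path is a tool in our proof.

**Asynchronous covariation.** The closest idea is that of Hayashi and Yoshida [11], who estimate covariation by summing products of increments over overlapping gaps. Hayashi and Kusuoka [10] allow stopping times, and Bibinger and Vetter [2] treat jumps. At level two, our estimator is an Itô sum plus half the Hayashi–Yoshida estimator. To our knowledge, its realization by a polygon is new, as are the results for higher levels and for differential equations. We also use refresh times [1] and the conditioning argument of Clark and Cameron [6].

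## 3 Preliminaries

### 3.1 Problem Setup

Let $X$ be a càdlàg semimartingale in $\mathbb R^C$ on $[0,1]$, for a filtration satisfying the usual conditions. A *sampling scheme* gives each channel $c$ stopping times $0=\tau^c_0<\tau^c_1<\cdots$ that reach $1$ after finitely many steps. We observe $X^c$ at these times.

The intervals $I=(\tau^c_j,\tau^c_{j+1}]$ are the *gaps* of channel $c$, and $X^c_I$ is the increment over $I$. The *mesh* is the length of the longest gap of any channel. Merging all observation times gives $0=t_0<\dots<t_n=1$.

**Notation.** $C_b^\infty$ denotes the bounded smooth maps with all derivatives bounded. For a vector martingale, $[M]$ and $\langle M\rangle$ denote the traces of its brackets. Constants $K$ may change from line to line, but never depend on the sampling scheme.

### 3.2 Signatures and Marcus equations

Given vector fields $V_1,\dots,V_C$ on $\mathbb R^e$, let $\Phi_x$ be the time-one flow of $\sum_c x^cV_c$. Solving $dy=V(y)\,dZ$ along a polygon $Z$ means composing the maps $\Phi_x$ over its segments $x$. A segment that is immediately retraced has no effect.

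For a predictable family of smooth functions $f_s$ on $\mathbb R^C$, write
$$
\mathcal I(f)_t=\int_0^t\nabla f_s(0)\,dX_s+\frac12\sum_{c,c'}\int_0^t\partial_c\partial_{c'}f_s(0)\,d[X^c,X^{c'}]^{\rm cont}_s+\sum_{s\le t}\big(f_s(\Delta X_s)-f_s(0)-\nabla f_s(0)\Delta X_s\big).
$$
The *Marcus solution* [14] is the solution of
$$
y=y_0+\mathcal I(f),\qquad f_s(x)=\Phi_x(y_{s-}).\tag{1}
$$
For continuous $X$, this is the Stratonovich equation.

The signature $S$ is the terminal value when $y$ lies in a truncated tensor algebra, $y_0=1$ and $\Phi_x(y)=y\otimes\exp(x)$. We write $S^{(m)}$ for level $m$ and $S^u$ for the coefficient of a word $u$.

## 4 The Tremolo Path

### 4.1 Construction

For $1\le i\le n$, define the forward fill $F_i$ and the backward fill $N_i$ in $\mathbb R^C$ as follows:

- $F_i^c$ is the last observation of channel $c$ at a time $\le t_{i-1}$;
- $N_i^c$ is the first observation of channel $c$ at a time $\ge t_i$.

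The *Tremolo path* $Z$ is the polygon
$$
X_0=F_1\to N_1\to F_2\to N_2\to\cdots\to F_n\to N_n=X_1 .\tag{2}
$$
It has $2n-1$ segments and uses the timestamps only through their order.

For example, suppose that channel $a$ is observed at $t_0,t_1,t_3$ and channel $b$ at $t_0,t_2,t_3$. The vertices are
$$
(a_0,b_0),\ (a_1,b_2),\ (a_1,b_0),\ (a_3,b_2),\ (a_1,b_2),\ (a_3,b_3).
$$
For synchronous data $N_i=F_{i+1}$, so $Z$ is the linear interpolation.

**Proposition 1.**

*(a) If $X$ is constant apart from one jump $x$, then $S(Z)=\exp(x)$ for every scheme.*

*(b) Deleting channels absent from $u$, together with their timestamps, does not change $S^u(Z)$.*

*(c) For $c\ne c'$, with $I$ and $J$ ranging over the gaps of $c$ and $c'$,*
$$
S^{cc'}(Z)=\sum_{I\text{ entirely before }J}X^c_IX^{c'}_J+\frac12\sum_{I\cap J\neq\emptyset}X^c_IX^{c'}_J .
$$

*Proof.* (a) If the jump lies in $(t_{i-1},t_i]$, then $F_j=X_0$ for $j\le i$ and $N_j=X_1$ for $j\ge i$. Every segment except $F_i\to N_i$ cancels by retracing.

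(b) If no remaining channel is observed at $t_i$, the projection of $N_i\to F_{i+1}\to N_{i+1}$ is a retraced segment.

(c) Both sides are bilinear, so we may assume that only $X^c_I$ and $X^{c'}_J$ are nonzero. Overlapping gaps reduce to (a). For disjoint gaps, one coordinate of $Z$ stops moving before the other starts. ∎

### 4.2 An Asynchronous Wong–Zakai Theorem

**Theorem 2.** *Let $X$ be any semimartingale, let $V\in C_b^\infty$, and let $y_0$ be $\mathcal F_0$-measurable. Take any sequence of sampling schemes whose mesh tends to zero in probability. Then the terminal value of $dy=V(y)\,dZ$ along the Tremolo path converges in probability to the terminal value $y_1$ of the Marcus solution (1).*

**Corollary 3.** *For $X$ and schemes as in Theorem 2, $S^{(m)}(Z)\to S^{(m)}(X)$ in probability for every $m$. More generally, let $\varphi:\mathbb R^C\to\mathbb R^D$ be smooth. Each signature level of the curve $\varphi\circ Z$ converges in probability to the corresponding terminal value of the Marcus system $dz=dX$, $dS=S\otimes\nabla\varphi(z)\,dX$, started at $(X_0,1)$.*

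The corollary covers lifts by dense or structured random Fourier features.

The proof replaces each observation not yet made at time $t$ by the current value of $X$. The endpoint computed from these data is an adapted process, so Itô's formula applies. This process satisfies (1) up to an error governed by the recent past of $X$. The main work is to bound that error uniformly in the number of alternations in (2), which may be arbitrarily large within one gap of a slow channel.

### 4.3 A Rate Independent of the Channel Count

**Assumption B.** Each channel has the form $X^c_t=X^c_0+\int_0^tb^c_s\,ds+M^c_t$, where $M^c$ is a martingale and, for a constant $\sigma_c$,
$$
|b^c|\le\sigma_c,\qquad d\langle M^c\rangle\le\sigma_c^2\,dt,\qquad|\Delta M^c|\le\sigma_c .
$$

No restriction is placed on the dependence between channels. With $I$ ranging over the gaps of channel $c$, put
$$
h_c=\Big\|\sum_I|I|^2\Big\|_{L^2}\ \text{ if $X$ is continuous},\qquad h_c=\big\|\max_I|I|\big\|_{L^2}\ \text{ otherwise.}
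$$
In both cases $h_c\le h$ if all gaps of channel $c$ have length at most $h$.

**Theorem 4.** *(a) Under Assumption B, every scheme and every word $u=u_1\cdots u_m$ satisfy*
$$
\mathbb E|S^u(Z)-S^u(X)|^2\le K_m\,\sigma_{u_1}^2\cdots\sigma_{u_m}^2\,(h_{u_1}+\dots+h_{u_m}),
$$
*where $K_m$ depends only on $m$. Consequently, in the Euclidean tensor norm,*
$$
\mathbb E\|S^{(m)}(Z)-S^{(m)}(X)\|^2\le mK_m\Big(\sum_c\sigma_c^2\Big)^{m-1}\sum_c\sigma_c^2h_c .\tag{3}
$$

*(b) Let the channels be independent Brownian motions with volatilities $\sigma_c$, and let the scheme be deterministic. For $c\ne c'$, every estimator of $S^{cc'}(X)$ has mean squared error at least $\sigma_c^2\sigma_{c'}^2(h_c+h_{c'})/12$.*

Thus a rarely observed channel affects only the words that contain it, and it enters (3) in proportion to its variance.

## 5 Comparison with Channel-Wise Reconstruction

In this section $X^1,X^2$ are standard Brownian motions with correlation $\rho\in[-1,1]$. Let $h=1/n$, where $n$ is now the size of one grid. Channel $c$ is observed on $\theta_c+h\mathbb Z$ and at the endpoints.

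Write $\operatorname{Area}=\frac12(S^{12}-S^{21})$. By Theorem 4, the area of the Tremolo path has root mean squared error $O(h^{1/2})$, uniformly in $\rho,\theta_1,\theta_2$.

**Proposition 5.** *Let $\theta_2-\theta_1=ah$ with $0<a<1$ fixed. As $h\to0$, the area error converges in $L^2$ to $\frac\rho2(1-2a)$ for forward filling, and to $\frac\rho2a(1-a)(1-2a)$ for linear interpolation.*

*Proof.* By Proposition 1(c), each area exceeds that of $Z$ by $\frac12\sum_{I\cap J\ne\emptyset}w(I,J)X^1_IX^2_J$ for some weights $|w|\le1$. This sum has variance $O(h)$.

An interior gap $I$ meets a later gap in length $(1-a)h$ and an earlier one in length $ah$. For forward filling, the weights are $1$ and $-1$. For linear interpolation, they are the averages of $\operatorname{sign}(t-s)$ over $I\times J$, namely $1-(1-a)^2$ and $-(1-a^2)$. Taking expectations gives both limits. ∎

Smoothing can remove this bias, but at a cost in rate. To state this without boundary effects, regard time as the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $\xi^c\in\mathbb R^n$ list the increments of channel $c$ over the arcs $\theta_c+[jh,(j+1)h]$.

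A *channel-wise rule* is a measurable map $v:\mathbb R^n\to L^2(\mathbb T)$ that turns cyclic shifts of its input into the corresponding time shifts of its output. It reconstructs channel $c$ as the path $\hat X^c$ with velocity $v^c(t)=v(\xi^c)(t-\theta_c)$. Its *energy* is $\mathbb E\|v(\xi^1)\|_{L^2}^2$. Periodic splines, kernel smoothers and shared convolutional encoders of the increments are examples.

**Theorem 6.** *For each $\kappa\ge1$ there is $c_\kappa>0$ such that, for all large $n$, every channel-wise rule of energy at most $n^\kappa$ satisfies*
$$
\sup_{\rho,\theta_1,\theta_2}\big\|\operatorname{Area}(\hat X)-\operatorname{Area}(X)\big\|_{L^2}\ge c_\kappa\frac{h^{3/7}}{\log(1/h)} .
$$
*A linear rule of energy at most $n$ attains $O(h^{3/7})$.*

## 6 Conclusion

Alternating forward and backward fills extends the Wong–Zakai theorem to asynchronous, informative sampling of semimartingales. The construction is a preprocessing step for any routine that computes signatures of polygons or solves controlled differential equations.

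**Limitations.**

- Observations are assumed to be noiseless and to include both endpoints. Appendix A.3 relaxes the final observation for Theorem 2.
- The results concern terminal values. We do not claim that $Z$ converges in a rough path metric.
- They use the exact signature. The first-order discrete recursion in [19, 22] does not cancel retraced segments.
- Bound (3) is for the unlifted signature, and we do not track the growth of $K_m$.
- Theorem 6 does not cover rules that use a common external grid or that differ between channels.
- We report no forecasting experiments.

## References

[1] O. Barndorff-Nielsen, P. Hansen, A. Lunde, N. Shephard. Multivariate realised kernels. *J. Econometrics*, 2011.

[2] M. Bibinger, M. Vetter. Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. arXiv:1305.3068.

[3] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

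[4] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[5] I. Chevyrev, P. Friz. Canonical RDEs and general semimartingales as rough paths. *Ann. Probab.*, 2019.

[6] J. Clark, R. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

[7] L. Coutin, A. Lejay. Semi-martingales and rough paths theory. *Electron. J. Probab.*, 2005.

[8] G. Flint, B. Hambly, T. Lyons. Discretely sampled signals and the rough Hoff process. *Stochastic Process. Appl.*, 2016.

[9] P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge, 2010.

[10] T. Hayashi, S. Kusuoka. Consistent estimation of covariation under nonsynchronicity. *Stat. Inference Stoch. Process.*, 2008.

[11] T. Hayashi, N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli*, 2005.

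[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[13] P. Kidger, J. Morrill, J. Foster, T. Lyons. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.

[14] T. Kurtz, É. Pardoux, P. Protter. Stratonovich stochastic differential equations driven by general semimartingales. *Ann. Inst. H. Poincaré*, 1995.

[15] E. McShane. Stochastic differential equations and models of random processes. *Sixth Berkeley Symposium*, 1972.

[16] M. Métivier, J. Pellaumail. On a stopped Doob's inequality and general stochastic equations. *Ann. Probab.*, 1980.

[17] J. Morrill, P. Kidger, L. Yang, T. Lyons. On the choice of interpolation scheme for neural CDEs. *TMLR*, 2022.

[18] P. Protter. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2005.

[19] C. Tóth, H. Oberhauser, Z. Szabó. Random Fourier signature features. *SIAM J. Math. Data Sci.*, 2025.

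[20] B. Walker, A. Bloch, L. Yang, S. Morley, T. Lyons. Faithful embeddings of irregular and asynchronous data for online Log-NCDEs. arXiv:2605.30213.

[21] E. Wong, M. Zakai. On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.*, 1965.

[22] J. Yang, M. Wang, C. Guo, B. Yang. Rubato: Signature attention for irregular multivariate time series forecasting. *NeurIPS*, 2026.

## A Full Proofs

### A.1 Notation and Quoted Results

Fix $p=5/2$. For a semimartingale or a polygon, put $X_{s,t}=X_t-X_s$ and $\mathbb A_{s,t}=\frac12\int_s^tX_{s,r-}\wedge dX_r$. Chen's relation reads
$$
\mathbb A_{s,u}=\mathbb A_{s,t}+\mathbb A_{t,u}+\tfrac12X_{s,t}\wedge X_{t,u}.
$$
For an interval $J$, define
$$
\|X\|_J^p=\sup\sum_i\big(|X_{s_i,s_{i+1}}|^p+|\mathbb A_{s_i,s_{i+1}}|^{p/2}\big),
$$
where the supremum is over finite increasing sequences in $J$. We use four known estimates.

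**(Q1)** [5] For a càdlàg local martingale $M$ and $q\ge1$, $\mathbb E\|M\|_{[0,1]}^{2q}\le K\,\mathbb E[M]_1^q$.

**(Q2)** [9, Chapters 10–11] Fix $C_b^\infty$ vector fields and $r>0$. The solution map along any polygon $L$ with $\|L\|\le r$ is within $K\|L\|$ of the identity in the uniform $C^2$ norm. This is the rough path a priori bound applied to the equation together with its first two variational equations.

**(Q3)** [4] Let $(\mathcal G_j)$ be a filtration, let $\xi_j\ge0$ be $\mathcal G_{j+1}$-measurable, and put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal G_j]$. For $q\ge1$,
$$
\mathbb E\Big(\sum\xi_j\Big)^q\le K\,\mathbb E\Big(\sum\bar\xi_j\Big)^q+K\sum\mathbb E\xi_j^q,\qquad\mathbb E\Big(\sum\bar\xi_j\Big)^q\le K\,\mathbb E\Big(\sum\xi_j\Big)^q .
$$

**(Q4)** [16] For a square-integrable martingale $M$ with $M_0=0$ and a stopping time $\tau$, $\mathbb E\sup_{t<\tau}|M_t|^2\le4\,\mathbb E([M]_{\tau-}+\langle M\rangle_{\tau-})$.

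For a nonempty set $\Gamma$ of channels, define *refresh times* as follows. Put $\beta^\Gamma_0=0$, and let $\beta^\Gamma_{k+1}$ be the first time by which every channel in $\Gamma$ has been observed strictly after $\beta^\Gamma_k$. These are stopping times, and the sequence stays at $1$ once it gets there. Put
$$
\Theta(J)^2=\Theta^X(J)^2=\|X\|_J^2+\sum_{1\le|\Gamma|\le2}\ \sum_k\|X\|^2_{J\cap[\beta^\Gamma_k,\beta^\Gamma_{k+1}]} .
$$
The quantity $\Theta$ is increasing in $J$ and homogeneous of degree one in $X$.

If $B$ has finite variation, integration by parts bounds the cross areas of $M$ and $B$ by $K\operatorname{osc}(M)\operatorname{var}(B)$. Hence
$$
\Theta^{M+B}(J)\le K\big(\Theta^M(J)+\operatorname{var}_JB\big).\tag{4}
$$

Write $\beta_k$ for the refresh times of all the channels, with $\beta_{-2}=\beta_{-1}=0$. The *recent past* of $t\in(\beta_k,\beta_{k+1}]$ is
$$
J_t=[\beta_{k-2},t).
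$$
Each block $(\beta_k,\beta_{k+1}]$ lies in a gap with the same right endpoint. In particular, $|J_t|$ is at most three times the mesh.

### A.2 Supporting Lemmas

**Lemma 7.** *Let $M$ be a local martingale and let $s_0\le s_1\le\cdots$ be stopping times. For $a,q\ge1$,*
$$
\Big\|\sum_j\Theta^M([s_j,s_{j+1}])^{2a}\Big\|_{L^q}\le K\Big\|\sum_j\big([M]_{s_{j+1}}-[M]_{s_j}\big)^a\Big\|_{L^q}.
$$

*Proof.* Suppose that two sequences as in (Q3) satisfy $\mathbb E[\xi_j^q\mid\mathcal G_j]\le K_q\mathbb E[\eta_j^q\mid\mathcal G_j]$ for all $q\ge1$. Then (Q3) and $\sum\eta_j^q\le(\sum\eta_j)^q$ give
$$
\Big\|\sum\xi_j\Big\|_{L^q}\le K\Big\|\sum\eta_j\Big\|_{L^q}.
$$
We use this comparison twice.

First, (Q1) holds conditionally between stopping times $s\le s'$, as one sees by multiplying the increments of $M$ after $s$ by the indicator of an event in $\mathcal F_s$. Apply the comparison to the refresh blocks of each $\Gamma$, clipped to $[s,s']$. This gives
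$$
\mathbb E\,\Theta^M([s,s'])^{2q}\le K\,\mathbb E([M]_{s'}-[M]_s)^q .
$$
This bound also holds conditionally, for the same reason. A second application, with $\xi_j=\Theta^M([s_j,s_{j+1}])^{2a}$, proves the lemma. ∎

The norm $\|Z\|$ can be arbitrarily large, because $Z$ may cross one increment many times. We therefore work with the *lead–lag polygon* $L$ in $\mathbb R^{2C}$, whose vertices are
$$
(F_1,N_1),\ (F_2,N_1),\ (F_2,N_2),\ \dots,\ (F_n,N_n).
$$
Each time $t_i$ with $0<i<n$ contributes two segments. They move only the channels observed at $t_i$.

**Lemma 8.** *Pathwise, $\|L\|\le K\,\Theta([0,1])$, where $K$ depends only on $C$.*

*Proof.* Each coordinate of $L$ interpolates values of one channel in time order. So every partition of $L$ into arcs $\gamma$ satisfies
$$
\sum_\gamma\operatorname{diam}(\gamma)^p\le K\|X\|^p_{[0,1]}.\tag{5}
$$

It remains to bound the areas. Project $L$ onto two coordinates, belonging to channels $c$ and $c'$, possibly equal. Write
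$$
b_k=\beta_k^{\{c,c'\}},\qquad o_k=\|X\|_{[b_k,b_{k+1}]},\qquad\bar o_k=o_{k-1}+o_k+o_{k+1},
$$
with $o_{-1}=0$. Call the part of the projected path contributed by times in $(b_k,b_{k+1}]$ its $k$th *piece*.

Strictly between $b_k$ and $b_{k+1}$, at most one of the two coordinates moves. The time $b_{k+1}$ adds at most two segments. Hence every sub-arc $\gamma$ of a piece has the area of a polygon with at most three segments, and this is at most $K\operatorname{diam}(\gamma)^2$.

The $k$th piece uses only observations made in $[b_{k-1},b_{k+2}]$. It therefore stays within $K\bar o_k$ of both $z_k$ and $z_{k+1}$, where $z_k=(X^c_{b_k},X^{c'}_{b_k})$. Let $q_k$ be its starting point.

Now let $\gamma$ be any arc of the projection. If it contains the start of at most one piece, Chen's relation bounds its area by $K\operatorname{diam}(\gamma)^2$. Otherwise, let $k<l$ index the first and last starts that it contains. We make three replacements.

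1. Replace $\gamma$ by the polygon $q_k,\dots,q_l$. The area changes by the areas of the full pieces, plus terms of size $K\operatorname{diam}(\gamma)^2$ from the two ends.
2. Replace that polygon by $z_k,\dots,z_l$. The area changes by the signed areas of the quadrilaterals $z_jz_{j+1}q_{j+1}q_j$, for $k\le j<l$, and of the quadrilateral $z_kz_lq_lq_k$.
3. Replace the area of this last polygon by $\mathbb A^{cc'}_{b_k,b_l}$. The change is $\sum_{k\le j<l}\mathbb A^{cc'}_{b_j,b_{j+1}}$.

Together these give
$$
|\operatorname{Area}(\gamma)|\le|\mathbb A_{b_k,b_l}|+K\operatorname{diam}(\gamma)^2+K\sum_{k\le j<l}\bar o_j^2 .
$$
For the arcs of a partition, the index ranges $[k,l)$ are disjoint. Raise the inequality to the power $p/2\ge1$, sum over the arcs, and use (5). ∎

**The adapted process.** For $t\in(t_{i-1},t_i]$ and $z\in\mathbb R^C$, take the polygon $F_1\to N_1\to\dots\to F_i\to N_i$. In it, replace each observation of channel $c$ made after $t_{i-1}$ by $z^c$. Let $P_t(z)$ be the terminal value of the differential equation along the resulting polygon.

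On $(t_{i-1},t_i]$, $P_t$ is a single smooth, $\mathcal F_{t_{i-1}}$-measurable function. At $z=X_{t_i}$, the polygons for the indices $i$ and $i+1$ differ only by the retraced segment $X_{t_i}\to F_{i+1}\to X_{t_i}$. So the two functions agree at this point.

Put $Y_t=P_t(X_t)$ and $Y_0=y_0$. Then $Y_1$ is the terminal value along $Z$. Apply Itô's formula on each $(t_{i-1},t_i]$ and sum. The agreement just noted leaves no boundary terms, so
$$
Y=y_0+\mathcal I\big(\Phi_\cdot(Y_-)\big)+\mathcal I(R),\qquad R_t(x)=P_t(X_{t-}+x)-\Phi_x(Y_{t-}).\tag{6}
$$
The remainder $R$ is predictable. Let $|f|_\Lambda$ denote the $C^2$ norm of $f$ on the ball $\{|x|\le\Lambda\}$.

**Lemma 9.** *Let $V\in C_b^\infty$ and $r,\Lambda>0$. There is $K=K(V,C,r,\Lambda)$ such that the following hold whenever $\Theta([0,t))\le r$.*

*(a) For $|x|\le\Lambda$, every state visited in computing $P_t(X_{t-}+x)$ is within $K$ of $y_0$.*

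*(b) $|R_t|_\Lambda\le K\,\Theta(J_t)$.*

*Proof.* Let $t\in(t_{i-1},t_i]$. For $j\le i$, the modified backward fills have the form $N^0_j+\pi_jx$. Here $N_j^0$ is the value at $x=0$, and $\pi_j$ projects onto the replaced coordinates. These projections increase with $j$, and $\pi_i$ is the identity.

Let $g_j$ be the state at the vertex $F_j$. Then
$$
g_{j+1}=\Phi_{F_{j+1}-N_j^0-\pi_jx}\circ\Phi_{N_j^0+\pi_jx-F_j}(g_j).\tag{7}
$$

*Step 1: the recursion is a differential equation driven by the lead–lag polygon.* Define
$$
W_c(g,\delta)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Phi_{-\delta+\epsilon e_c}\big(\Phi_\delta(g)\big).
$$
On a stretch of indices where $\pi_j=\pi$ is constant, consider the system
$$
dg=\sum_cW_c(g,\delta+\pi x)\,dF^c,\qquad d\delta=dN^0-dF,\qquad dx=0,\tag{8}
$$
started with $\delta=N^0-F$. While $N^0$ moves, $g$ is constant. While $F$ moves, the definition of $W$ keeps $\Phi_{\delta+\pi x}(g)$ constant. Hence (8) reproduces (7).

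There are at most $C+1$ such stretches. Since $|\delta|\le Kr$ and $|x|\le\Lambda$, a cutoff in $(\delta,x)$ makes the fields of (8) belong to $C_b^\infty$.

*Step 2: proof of (a).* The driver of (8) is part of the lead–lag polygon of $X$ frozen at the value $X_{t-}$ from time $t$ onward. Lemma 8 uses only Chen's relation, so it applies to this frozen path and bounds the driver by $Kr$. By (Q2), $|g_j-y_0|\le K$. Every other state is joined to some $g_j$ by the flow along a segment of length at most $Kr+\Lambda$. This proves (a).

*Step 3: proof of (b).* Let $j_0$ be the first index with $\pi_{j_0}\ne0$. Then $g_{j_0}$ does not depend on $x$. Also, $t_{j_0-1}$ is the earliest among the channels' last observation times before $t$.

If $t\in(\beta_k,\beta_{k+1}]$, it follows that $t_{j_0-1}\ge\beta_{k-1}$. Hence the vertices $(F_j,N_j^0)$ with $j_0\le j\le i$ use only $X_{t-}$ and values of $X$ on $J_t$.

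Apply Lemma 8 to $X$ frozen on both sides of $J_t$. It bounds this part of the driver by $K\Theta(J_t)$. Since $x$ is a state variable of (8), (Q2) gives
$$
|g_i(\cdot)-g_{j_0}|_\Lambda\le K\Theta(J_t).
$$
Finally, $P_t(X_{t-}+x)=\Phi_{X_{t-}-F_i+x}(g_i(x))$ and $|X_{t-}-F_i|\le K\Theta(J_t)$. Therefore
$$
|P_t(X_{t-}+\cdot)-\Phi_\cdot(g_{j_0})|_\Lambda\le K\Theta(J_t).
$$
At $x=0$, this gives $|Y_{t-}-g_{j_0}|\le K\Theta(J_t)$. The two bounds imply (b). ∎

**Triangular systems.** The signature systems in Corollary 3 have unbounded fields, but each level is driven only by $z$ and lower levels. Given $r$, $\Lambda$ and a bound on $X_0$, first cut off $\nabla\varphi$ outside a ball that contains all relevant polygons.

Inductively, suppose that the equations up to level $j$ have $C_b^\infty$ fields. Lemma 9(a) then bounds level $j$. In the equation for level $j+1$, cut off level $j$ at any larger radius.

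The resulting $C_b^\infty$ system has the same trajectories as the original one in the situation of Lemma 9. So that lemma also holds for these systems. For the plain signature, no bound on $X_0$ is needed.

### A.3 Proof of Theorem 2 and Corollary 3

*Localization.* Write $X=X_0+M+B$, where $M$ is a local martingale with bounded jumps and $B$ has finite variation [18, Chapter III]. Stop $M$ at a suitable stopping time, and stop $B$ just before it. This changes $X$ only on an event of arbitrarily small probability. We may therefore assume that the jumps of $X$ and the increasing process
$$
U=[M]+\langle M\rangle+[X]+\operatorname{var}B
$$
are bounded by a constant $\Lambda$. All processes are held constant after time $1$.

By (Q4), Taylor's formula and Cauchy–Schwarz, every stopping time $\tau$ satisfies
$$
\mathbb E\sup_{t<\tau}|\mathcal I(f)_t|^2\le K\,\mathbb E\int_{(0,\tau)}|f_t|_\Lambda^2\,dU_t .\tag{9}
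$$

*Stability.* Let $\zeta=\inf\{t\le1:\Theta([0,t])>r\}$, with $\inf\emptyset=\infty$. By (4) and Lemma 7, $\mathbb P(\zeta\le1)\le K/r^2$ for every scheme.

Put $\tau_a=\inf\{t:U_t>a\}$ and $\psi(a)=\mathbb E\sup_{t<\tau_a\wedge\zeta}|Y_t-y_t|^2$. The function $\psi$ is bounded, by Lemma 9(a) and (9).

Subtract (1) from (6). Use (9), Lemma 9(b), the bound $|\Phi_\cdot(y)-\Phi_\cdot(y')|_\Lambda\le K|y-y'|$, and the change of variables $t=\tau_b$. This gives
$$
\psi(a)\le K_r\,\mathcal E+K\int_0^a\psi(b)\,db,\qquad\mathcal E=\mathbb E\int_0^1\min(\Theta(J_t),r)^2\,dU_t .
$$
Since $\tau_\Lambda=\infty$, Gronwall's lemma yields
$$
\mathbb E\big[|Y_1-y_1|^2\,\mathbf 1_{\zeta=\infty}\big]\le K_r\,\mathcal E .\tag{10}
$$

*The recent past is small.* Fix $\epsilon\in(0,1)$. Subtract from $M$ the compensated sum of its jumps larger than $\epsilon/2$. This gives a decomposition $X=X_0+M'+B'$ with $|\Delta M'|\le\epsilon$ and $\mathbb E[M']_1\le4\Lambda$.

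Let $s_0=0$. Let $s_{j+1}$ be the first time after $s_j$ at which $[M']$ has grown by $\epsilon^2$ or $\operatorname{var}B'$ has grown by $\epsilon$, capped at $1$. These stopping times reach $1$ after finitely many steps, and they do not depend on the scheme.

The growth of $[M']$ on $[s_j,s_{j+1}]$ is at most $2\epsilon^2$. The variation of $B'$ on $[s_j,s_{j+1})$ is at most $\epsilon$. By (4) and Lemma 7 with $a=2$ and $q=1$,
$$
\mathbb E\max_j\Theta([s_j,s_{j+1}))^4\le K\epsilon^4+K\epsilon^2\,\mathbb E[M']_1\le K\epsilon^2 .
$$

Let $h$ be the mesh. If $t\in(s_j+3h,s_{j+1}]$, then $J_t\subset[s_j,s_{j+1})$. Hence
$$
\mathcal E\le K\epsilon+r^2\,\mathbb E\int_{\bigcup_j(s_j,s_j+3h]}dU .
$$
The last integral is at most $\Lambda$. It tends to zero in probability, because $U$ is right-continuous. So $\limsup\mathcal E\le K\epsilon$, and hence $\mathcal E\to0$. Apply (10) and then let $r\to\infty$. This proves Theorem 2.

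For Corollary 3, use the cutoffs for triangular systems. Choose $r$, $\Lambda$ and the successive radii so large that neither the solution along $Z$ nor the Marcus solution is affected, except on an event of arbitrarily small probability. This choice is uniform over schemes. Theorem 2 applies to the cut-off system. ∎

**Missing final observations.** Suppose that some channels are not observed at time $1$, and carry their last values forward to that time. The output is then $P_1(z)$, where $z$ lists the last observed values. If $\Delta X_1=0$ almost surely, then $z\to X_1$ in probability. Lemma 9(b) bounds $\nabla P_1$ near $X_1$ on $\{\zeta=\infty\}$, so Theorem 2 still holds.

### A.4 Proof of Theorem 4

*Part (a).* By Proposition 1(b), we may keep only the channels in $u$, so that $C\le m$. By rescaling the channels, we may take every $\sigma_c=1$. All constants below then depend only on $m$. Put $\Lambda=\sqrt C$.

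The jump compensator $\nu$ satisfies $\int|x|^2\nu(dt,dx)\le C\,dt$. Compensating the jump sum in $\mathcal I$ and using Doob's inequality gives
$$
\mathbb E\sup_{s\le t}|\mathcal I(f)_s|^2\le K\,\mathbb E\int_0^t|f_s|_\Lambda^2\,ds .\tag{11}
$$

Let $\lambda=1+\Theta([0,1])$. The predictable bracket and the jumps of $M$ are bounded, so $[M]_1$ has bounded moments of every order. By (4) and Lemma 7, so does $\lambda$.

Apply Lemma 9 pathwise to the signature system of $X/\lambda$, with $r=1$. Rescaling level $j$ by $\lambda^j$ gives
$$
|Y_t|\le K\lambda^m,\qquad|R_t|_\Lambda\le K\lambda^m\Theta(J_t).
$$
The map $\Phi_x(y)=y\otimes\exp(x)$ is linear in $y$. So (6), (11) and Gronwall's lemma give
$$
\mathbb E|Y_1-y_1|^2\le K\,\mathbb E\Big[\lambda^{2m}\sum_k\delta_k\Theta_k^2\Big],\tag{12}
$$
where $\delta_k=\beta_{k+1}-\beta_k$ and $\Theta_k=\Theta([\beta_{k-2},\beta_{k+1}])$. Within each residue class of $k$ modulo three, these intervals have disjoint interiors. So Lemma 7 applies to each class.

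In general, $\sum_k\Theta_k^2$ has bounded moments of every order. By Hölder's inequality, (12) is at most $K\|\max_k\delta_k\|_{L^2}$.

If $X$ is continuous, then $d[M]\le C\,dt$. So (4) and Lemma 7 with $a=2$ give $\|\sum\Theta_k^4\|_{L^2}\le K\|\sum\delta_k^2\|_{L^2}$. Since
$$
\sum\delta_k\Theta_k^2\le\Big(\sum\delta_k^2\Big)^{1/2}\Big(\sum\Theta_k^4\Big)^{1/2},
$$
Hölder's inequality bounds (12) by $K\|\sum\delta_k^2\|_{L^2}$.

Distinct refresh blocks lie in distinct gaps with the same right endpoints. Thus in both cases (12) is at most $K\sum_ch_c$. Undoing the reductions proves the bound for $u$. Summing over words gives (3).

*Part (b).* Reveal every channel other than $c$ completely, which can only help the estimator. Then $X^c$ is its linear interpolant plus an independent process $b$, made of Brownian bridges on the gaps.

The residual $\int b\,dX^{c'}$ has conditional mean zero. Its second moment is $\sigma_c^2\sigma_{c'}^2\sum_I|I|^2/6$, where $I$ ranges over the gaps of $c$. Since $S^{cc'}+S^{c'c}$ is observed, the same bound holds with the channels exchanged. Averaging the two bounds proves (b). ∎

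### A.5 Proof of Theorem 6

Let $\varepsilon$ be the supremum in the statement. Hats on velocities denote Fourier coefficients. Put $G^c_k=\int_0^1e^{-2\pi ikt}\,dX^c_t$.

*Step 1: reduction to a rotation-invariant area.* Let $\chi(t)=\frac12-\{t\}$. For $s,t\in(0,1)$ with $s\ne t$, we have $\frac12\operatorname{sign}(t-s)=\chi(t-s)+\chi(s)-\chi(t)$. Therefore
$$
\operatorname{Area}(\hat X)=A(v)+\hat v^2_0\int\chi v^1-\hat v^1_0\int\chi v^2,\qquad A(v)=\sum_{k\ne0}\frac{\hat v^1_k\,\overline{\hat v^2_k}}{2\pi ik}.\tag{13}
$$
The same expansion holds for $\operatorname{Area}(X)$, with $G$ in place of $\hat v$ and symmetric summation.

Rotate both noises and both grids by a common uniform angle. This preserves the family of models and leaves $A$ unchanged. It averages the last two terms of (13) to zero. By Jensen's inequality,
$$
\|A(v)-A(G)\|_{L^2}\le\varepsilon\quad\text{for all }\rho,\theta_1,\theta_2 .\tag{14}
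$$

*Step 2: the linear part of the rule.* By equivariance, the first Wiener chaos component of $v(\xi)$ is $\sum_j\xi_j\,\phi(\cdot-jh)$ for a real function $\phi$. Hence the first chaos component of $\hat v^c_k$ is
$$
\hat\phi_k\sum_{l\equiv k\ (\mathrm{mod}\ n)}e^{2\pi i(l-k)\theta_c}\,\gamma_lG^c_l,\qquad\gamma_l=n\int_0^he^{2\pi ilt}\,dt .\tag{15}
$$
Put $w_k=|\hat\phi_k|^2$ and $s_l=|\gamma_l|^2=\sin^2(\pi l/n)/(\pi l/n)^2$, with $s_0=1$. Both sequences are even and nonnegative, and $s_l\le1$.

*Step 3: an accurate rule must keep the low frequencies.* Take $\rho=0$. The variables $G^1_l\overline{G^2_l}$, $l\ge1$, are orthonormal, and their coefficients in $A(G)$ are $1/(2\pi il)$.

By (15) and independence, their coefficients in $A(v)$, averaged over $\theta_1,\theta_2\in\mathbb T$, are $w_ls_l/(2\pi il)$. Bessel's inequality, Jensen's inequality and (14) give
$$
\sum_{l\ge1}\frac{(1-w_ls_l)^2}{4\pi^2l^2}\le\varepsilon^2 .
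$$

Let $\ell=\lfloor n^{6/7}/2\rfloor$. If $\varepsilon^2>1/(32\pi^2\ell)$, the lower bound already holds. Otherwise $w_l\ge\frac12$ for at least half of the indices $1\le l\le\ell$, and so
$$
\sum_{k=1}^\ell w_kk^2\ge\ell^3/48 .\tag{16}
$$

*Step 4: the retained frequencies all create bias of the same sign.* Define
$$
B(\rho)=\iint_{\mathbb T^2}e^{-2\pi in(\theta_1-\theta_2)}\,\mathbb E A(v)\,d\theta_1\,d\theta_2 .
$$
Since $\mathbb EA(G)=0$, (14) gives $|B|\le\varepsilon$ on $[-1,1]$.

Correlation $\rho$ multiplies inner products in the $j$th chaos by $\rho^j$ [12]. So $B$ is a power series. By Cauchy–Schwarz and the energy bound, its coefficients have absolute sum at most $n^\kappa$. By (15),
$$
|B'(0)|=\Big|\sum_{k\ne0}\frac{w_ks_{k+n}}{2\pi ik}\Big|=\sum_{k\ge1}\frac{w_k(s_{n-k}-s_{n+k})}{2\pi k}.
$$
Every term on the right is nonnegative. Indeed, $s_0-s_{2n}=1$, and for $k\ne n$,
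$$
s_{n-k}-s_{n+k}=\frac{4n^3k\sin^2(\pi k/n)}{\pi^2(n^2-k^2)^2}.
$$
For $k\le n/2$, this is at least $16k^3/(\pi^2n^3)$. With (16), we obtain
$$
|B'(0)|\ge c\,\ell^3/n^3\ge c'n^{-3/7}
$$
for absolute constants $c,c'>0$.

Now truncate $B$ at degree $d=\lceil(\kappa+1)\log_2n\rceil$. The resulting polynomial is bounded by $\varepsilon+1/n$ on $[-\frac12,\frac12]$. Bernstein's inequality [3] bounds its derivative at $0$ by $2d$ times this supremum. Hence
$$
c'n^{-3/7}\le2d\,(\varepsilon+1/n),
$$
which proves the lower bound for large $n$.

*Step 5: attainment.* Take the linear rule with $\hat\phi_k=e^{-\pi ik/n}\mathbf 1_{|k|\le\ell}$. Its energy is $2\ell+1\le n$. By (15), $\hat v^c_0=G^c_0$, and $\mathbb E|\hat v^c_k-G^c_k|^2=O(k^2/n^2)$ for $|k|\le\ell$.

Distinct frequencies $1\le k\le\ell<n/2$ involve independent Gaussians. So the retained frequencies contribute variance $O(\ell/n^2)$ to $A(v)-A(G)$, and the discarded ones contribute $O(1/\ell)$. Likewise, the last two terms of (13) have mean squared error $O(1/\ell)$.

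Finally, (15) gives
$$
|\mathbb EA(v)|\le\sum_{k=1}^\ell\frac1{\pi k}\sum_{j\ge1}|s_{jn-k}-s_{jn+k}|=O(\ell^3/n^3).
$$
The total error is therefore $O(\ell^{-1/2}+\ell^3/n^3)=O(h^{3/7})$. ∎
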